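# Clearance-Independent Probabilistic Completeness of CLF-CBF Motion Planning in Free Spaces of Positive Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of iterations needed by `C-CLF-CBF-RRT`, the planner of Mestres, Nieto-Granda and Cortés based on control Lyapunov functions (CLFs) and control barrier functions (CBFs). We treat minimum-phase systems with uniform relative degree and unconstrained inputs. The obstacles constrain a $d$-dimensional output, satisfy a constraint qualification, and may be nonsmooth if the relative degree is one. For an explicit family of CLFs, we reduce CLF-CBF compatibility to a geometric condition and deduce probabilistic completeness for every steering parameter. If the barriers are smooth, the free space has reach $\rho$, and samples are projected onto it, the failure probability decays exponentially with constants that do not depend on the clearance. The expected number of iterations is then $O(\rho^{-(d+1)})$ for paths of bounded length, and this order is attained. Narrow passages enter only through one CLF weight and the controller gains. In the same setting, a graph variant for single integrators executes trajectories of asymptotically minimal length.

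## I. Introduction

A sampling-based planner is useful only if the robot can follow the waypoints that it returns. `C-CLF-CBF-RRT` [1] accepts an edge only after certifying that the associated CLF-CBF quadratic program is feasible on the safe part of a whole Lyapunov sublevel set. Such an edge need not be straight, since the controller can slide along obstacles. This suggests that the planner should be less sensitive to narrow passages than a geometric RRT. Our purpose is to turn this observation into a quantitative completeness theorem.

*Literature Review:* The completeness result [1, Proposition VI.4] is stated for general control-affine systems. It assumes that a compatible path already exists, that its waypoints have positive clearance and neighborhoods satisfying four further conditions, and that the steering parameter exceeds its longest edge. Neither the probabilities of these neighborhoods nor the number of gain updates is estimated. The hypotheses are examined there for fully actuated first-order systems and double integrators.

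For geometric RRT in dimension $d$, the exponential rate in [2] is proportional to the $d$-th power of the clearance. For roadmaps with straight edges and a fixed sample set, a corresponding dependence is unavoidable [3]. Retraction of samples [4], sensory steering [5] and CBF steering [6] perform well near obstacles in experiments. The completeness proof in [7] uses reach to project onto constraint manifolds, and [8] treats tight assemblies by allowing a small penetration. To our knowledge, these works give no failure bound that stays uniform as the passages close.

Compatibility can be certified through Farkas' lemma and optimization [1], [9]. Aligned CLF and CBF gradients are a known source of undesired equilibria [10]. Safe backstepping [11] and funnel control [12] transfer kinematic designs to higher-order systems. We use the same principle, but keep the standard high-order barrier constraints.

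*Statement of Contributions:* We work under the assumptions of Section III, with an exact compatibility check and sufficiently many gain updates.

1. We characterize compatibility for waypoints off the obstacle boundaries, for every relative degree (Theorem IV.4).
2. We prove completeness for every steering parameter, assuming a collision-free curve instead of a compatible path (Theorem V.1 and Corollary V.2).
3. We obtain clearance-independent bounds for smooth barriers with positive reach and for disjoint boxes, both with retracted samples, and for disjoint ellipsoids with uniform samples (Corollary V.3). In the smooth cases, logarithmically many gain updates suffice.
4. We show that the dependence on the reach is sharp. We also exhibit tubes of radius $\epsilon$ that the planner, with projected samples, crosses in $O(1)$ expected iterations, while geometric RRT needs $\Omega(\epsilon^{-d})$ (Section VI).
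5. For single integrators with smooth barriers and positive reach, we give an asymptotically optimal variant (Theorem VII.1). Such variants are left as future work in [1].

Our class of dynamics is smaller than the one in the statement of [1, Proposition VI.4], but it contains both classes examined there. Remark V.5 shows that some restriction of that statement is needed.

*Notation:* We write $\mathcal B(y,R)$ for the closed Euclidean ball, $[M]=\{1,\dots,M\}$, and $\mathbf e_1$ for the first coordinate vector. The set $\operatorname{cone}S$ consists of the nonnegative combinations of elements of $S$, with $\operatorname{cone}\emptyset=\{0\}$. A dot denotes differentiation along the dynamics.

## II. Preliminaries

### A. The `C-CLF-CBF-RRT` Algorithm

Let $\mathcal R\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $D=\max\{1,\operatorname{diam}\mathcal R\}$. The planner [1, Algorithm 2] grows a tree from $y_{\rm init}$ by repeating the following steps.

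1. Draw $y_{\rm rand}$ from a probability measure $\mu$ on $\mathcal R$, independently of the past.
2. Find a Euclidean nearest vertex $y_{\rm near}$.
3. Move from $y_{\rm near}$ toward $y_{\rm rand}$ by $\min\{\eta,\|y_{\rm rand}-y_{\rm near}\|\}$ to obtain $y_{\rm new}$.
4. Add $y_{\rm new}$ as a child of $y_{\rm near}$ if it is safe and `COMPATIBILITY`$(y_{\rm near},y_{\rm new})$ is true.

The last test, specified in Section III, may update the controller gains $\tau$ times. `GEOM-RRT` replaces it by a collision check of the segment. We let $T$ be the number of iterations until some vertex lies in $\mathcal B(y_{\rm goal},\delta_{\rm goal})$.

### B. Sets of Positive Reach

The following is an equivalent form of Federer's notion [13].

**Definition II.1** *(Reach):* A closed set $\mathcal F$ has reach at least $\rho$ if, whenever $y'$ is a nearest point of $\mathcal F$ to some $\xi\in\mathbb R^d$,
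$$
(\xi-y')^T(y-y')\le \frac{\|\xi-y'\|\,\|y-y'\|^2}{2\rho}\qquad\forall y\in\mathcal F. \tag{1}
$$

For $\xi\ne y'$, this says that the open ball of radius $\rho$ centered at $y'+\rho(\xi-y')/\|\xi-y'\|$ misses $\mathcal F$. Reach therefore constrains the thickness and curvature of the obstacles. It puts no lower bound on the gaps between them.

## III. Problem Statement

The robot has configuration $y\in\mathbb R^d$ and state $x=(y,\zeta)$, where $\zeta=(\dot y,\dots,y^{(r-1)},z)$, $r\ge1$, and $z$ is a possibly absent internal state. The input $u$ is unconstrained, and
$$
y^{(r)}=a(x)+G(x)u,\qquad \dot z=c(x)+H(x)y^{(r)}. \tag{2}
$$

**Assumption 1** *(Minimum Phase):* The maps $a,G$ are locally Lipschitz, $c,H$ are $C^2$, and $G(x)$ has rank $d$ for all $x$. For every $y$, $c(y,0)=0$ and $\partial_zc(y,0)$ is Hurwitz.

This covers fully actuated first-order and Euler–Lagrange systems, chains of integrators, and underactuated systems of the form (2) with stable internal dynamics. It also covers the offset-point model of the unicycle used in [1]. A vertex $q$ of the tree stands for the rest state $(q,0)$.

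The obstacles are the sets $\{h_j<0\}$, $j\in[M]$, where $h_j=\max_{i\in[N_j]}h_{i,j}$ and $h_{i,j}\in C^r(\mathbb R^d)$. As in [1], we allow $N_j>1$ only if $r=1$. Workspace walls count as obstacles, so that
$$
\mathcal F=\{y:h_j(y)\ge0\ \forall j\}\subset\mathcal R,\qquad \mathcal F^\circ=\{y:h_j(y)>0\ \forall j\}.
$$
Let $\mathcal I(y)=\{(i,j):h_{i,j}(y)=h_j(y)\}$ and $\mathcal I_0(y)=\{(i,j)\in\mathcal I(y):h_j(y)=0\}$. Note that $\mathcal I(y')\subset\mathcal I(y)$ for $y'$ near $y$.

**Assumption 2** *(Margin):* There is $\delta\in(0,1]$ such that every $y\in\mathcal F$ admits $n(y)$ with $\|n(y)\|\le1$ and
$$
h_j(y)+\nabla h_{i,j}(y)^Tn(y)\ge\delta\qquad\forall(i,j)\in\mathcal I(y). \tag{3}
$$

By compactness, such a $\delta$ exists exactly when, at each $y\in\mathcal F$, some vector has positive inner product with all gradients indexed by $\mathcal I_0(y)$. This is the Mangasarian–Fromovitz condition. Narrow passages make $\delta$ small: the corridor $\{\epsilon\pm y_2\ge0\}$ forces $\delta\le\epsilon$.

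Assumptions 1 and 2 hold throughout. The next one is used only where stated.

**Assumption 3** *(Smooth Barriers and Reach):* All $N_j$ equal one, the gradients $\nabla h_j$ are Lipschitz on $\mathcal R$, and $\mathcal F$ has reach at least $\rho\in(0,D]$.

Fix any $\lambda_1,\dots,\lambda_{r-1}>0$. The high-order CBF construction [14] with these linear gains gives, up to positive factors,
$$
\phi^m_{i,j}=\prod_{l=1}^m\Big(1+\frac1{\lambda_l}\frac{d}{dt}\Big)h_{i,j}(y),\qquad 0\le m\le r-1 .
$$
Write $\phi_{i,j}=\phi_{i,j}^{r-1}$. Let $\mathcal S$ be the set of states with $\phi^m_{i,j}\ge0$ for all $m$ and all $(i,j)\in\mathcal I(y)$. In particular, $y\in\mathcal F$ on $\mathcal S$. The controller for the waypoint $q$ solves
$$
\begin{aligned}
\min_u\ &\tfrac12\|u\|^2\\
\text{s.t. }&\dot\phi_{i,j}\ge-\alpha\phi_{i,j}\quad\forall (i,j)\in\mathcal I(y),\\
&\dot V_q\le-\sigma\big(\|y-q\|^2+\|\zeta\|^2\big).
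\end{aligned} \tag{4}
$$
The CLF $V_q$, defined in Section IV-A, satisfies $V_q(q',0)=\|q'-q\|^2$. Set
$$
\Theta(q,R)=\{x\in\mathcal S:V_q(x)\le R^2\}.
$$

Following the specification in [1, Section V-C], `COMPATIBILITY`$(q',q)$ is true exactly when (4) is feasible on all of $\Theta(q,\|q'-q\|)$ with $\alpha=2^m$ and $\sigma=2^{-m}$ for some $m\in\{0,\dots,\tau\}$. Feasibility is preserved when $\alpha$ increases or $\sigma$ decreases.

Our goal is to bound $T$ independently of $\delta$. As in [1], the planner certifies feasibility of (4), and executing a path also requires regularity of the resulting feedback [1, Remark IV.5]. We use such regularity only in Section VII, where we prove it.

## IV. Geometric Characterization of Compatibility

Here we construct the CLFs and reduce feasibility of (4) to a condition on configurations.

### A. Construction of the CLFs

Write $\prod_{l=1}^{r-1}(1+s/\lambda_l)=\sum_{m=0}^{r-1}b_ms^m$, so that $b_0=1$, and define
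$$
w=\sum_{m=0}^{r-1}b_my^{(m)},\qquad \nu=\dot w .
$$
Since $b_{r-1}>0$ and $G$ has rank $d$, every $\nu\in\mathbb R^d$ is produced by some $u$. We therefore treat $\nu$ as the input.

Then $\dot\zeta=f(x)+g(x)\nu$, with $f,g\in C^2$ and $f(y,0)=0$. The matrix $A(y)=\partial_\zeta f(y,0)$ is block triangular. One diagonal block has eigenvalues $-\lambda_l$ and the other is $\partial_zc(y,0)$, so $A(y)$ is Hurwitz. The solution $P(y)\succ0$ of $A^TP+PA=-2I$ is $C^1$ in $y$. The function $U=\zeta^TP(y)\zeta$ satisfies
$$
\dot U=-2\|\zeta\|^2+O(\|\zeta\|^3+\|\zeta\|\|\nu\|)
$$
for bounded $y$ and $\|\zeta\|\le1$.

By the chain rule, for $1\le m\le r$, the $m$-th time derivative of $h_{i,j}(y)$ equals $\nabla h_{i,j}^Ty^{(m)}$ plus terms of degree at least two in $\dot y,\dots,y^{(m-1)}$.

Hence there is $K\ge1$ such that, for $y\in\mathcal Y:=\mathcal R+\mathcal B(0,D+1)$ and $\|\zeta\|\le1/K$,
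$$
P(y)\succeq I/K,\qquad \|w-y\|\le K\|\zeta\|,\qquad \dot U\le-\|\zeta\|^2+K\|\zeta\|\|\nu\|, \tag{5a}
$$
and, if also $y\in\mathcal R$ and $(i,j)\in\mathcal I(y)$,
$$
|\phi_{i,j}-h_j(y)|\le K\|\zeta\|,\qquad |\dot\phi_{i,j}-\nabla h_{i,j}(y)^T\nu|\le K\|\zeta\|^2 . \tag{5b}
$$
Under Assumption 3, we also take $K$ to be a Lipschitz constant of every $\nabla h_j$ on $\mathcal R$. The constant $K$ depends only on the dynamics, the $\lambda_l$, the set $\mathcal R$, and upper bounds on derivatives of the barriers.

From now on,
$$
V_q=\|w-q\|^2+\Lambda U,\qquad \Lambda\ge\Lambda^*:=64K^5D^2/\delta^2 . \tag{6}
$$
If $\zeta$ is absent, this is the function $\|y-q\|^2$ used in [1].

For $q\in\mathcal R$, the set $\{y\in\mathcal Y,\ V_q\le D^2\}$ is compact. On it,
$$
\|\zeta\|\le D\sqrt{K/\Lambda}\le\frac{\delta}{8K^2}, \tag{7}
$$
and therefore $\|y-q\|<D+1$. The input $\nu=-\epsilon(w-q)$ gives
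$$
\dot V_q\le-2\epsilon\|w-q\|^2-\Lambda\|\zeta\|^2+\epsilon\Lambda K\|\zeta\|\|w-q\|,
$$
which is negative definite for small $\epsilon>0$. Thus $V_q$ is a CLF on a neighborhood of this set.

### B. From Configurations to States

Throughout, $e=y-q$.

**Definition IV.1** *(Descent Constant):* A number $C\ge1$ is a descent constant for $(q,R)$ if every $y\in\mathcal F$ with $\|e\|\le(1+1/C)R$ admits $v\in\mathbb R^d$ such that
$$
\|v\|\le C\|e\|,\qquad e^Tv\le-\|e\|^2,\qquad \nabla h_{i,j}(y)^Tv\ge-Ch_j(y)\quad\forall(i,j)\in\mathcal I(y). \tag{8}
$$

This property is preserved when $C$ increases or $R$ decreases. The next result shows that it suffices for the full dynamics.

**Lemma IV.2** *(Lifting):* Let $q\in\mathcal F$ and $R\le D$, and let $C$ be a descent constant for $(q,R)$. If $\alpha\ge2$ and $0<\sigma\le1/(8C^2K^2\Lambda)$, then (4) is feasible on $\Theta(q,R)$.

*Proof.* Fix $x\in\Theta(q,R)$. By (7), the estimates (5) apply.

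If $\|e\|\le(1+1/C)R$, take $v$ as in (8). Otherwise take $v=0$. In that case $\|e\|\le R+K\|\zeta\|$ gives $\|e\|\le2CK\|\zeta\|$. In both cases the first and third inequalities of (8) hold, and $e^Tv\le-\|e\|^2+2CK\|e\|\|\zeta\|$. Therefore
$$
2(w-q)^Tv\le-2\|e\|^2+6CK\|e\|\|\zeta\|. \tag{9}
$$
Choose $\nu=\sigma v+t\,n(y)$, where
$$
t=t_1+t_2,\qquad t_1=\frac{2K\|\zeta\|^2}{\delta},\qquad t_2=\frac{2\sigma CK\|\zeta\|}{\delta}.
$$
We have $\sigma C\le1$, and then $t\le1$ by (7).

**Barrier constraints.** Let $(i,j)\in\mathcal I(y)$ and $\phi=\phi_{i,j}\ge0$. By (3), (5b) and (7),
$$
\nabla h_{i,j}^Tn\ge\delta/2-\phi,\qquad \nabla h_{i,j}^Tv\ge-C\phi-CK\|\zeta\|.
$$
Consequently,
$$
\dot\phi\ge-(\sigma C+t)\phi+\frac{t\delta}{2}-\sigma CK\|\zeta\|-K\|\zeta\|^2=-(\sigma C+t)\phi\ge-\alpha\phi .
$$

**CLF constraint.** With $Z=2\|w-q\|+\Lambda K\|\zeta\|$, (5a) gives
$$
\dot V_q\le2\sigma(w-q)^Tv-\Lambda\|\zeta\|^2+\sigma CK\Lambda\|e\|\|\zeta\|+tZ .
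$$
Since $\|w-q\|\le D$ and $\Lambda\ge16KD/\delta$, (7) yields
$$
t_1Z\le\Big(\frac{4KD}{\delta}+\frac{2\Lambda K^2\|\zeta\|}{\delta}\Big)\|\zeta\|^2\le\frac\Lambda2\|\zeta\|^2 .
$$
Since $Z\le2\|e\|+3\Lambda K\|\zeta\|$,
$$
t_2Z\le\sigma\Big(\frac{4CK}{\delta}\|e\|\|\zeta\|+\frac{6CK^2\Lambda}{\delta}\|\zeta\|^2\Big).
$$
Put $B=CK\Lambda$. Then $6CK+4CK/\delta\le B$ and $6CK^2\Lambda/\delta\le B^2$. Using (9),
$$
\begin{aligned}
\dot V_q&\le-2\sigma\|e\|^2+2\sigma B\|e\|\|\zeta\|-\big(\tfrac\Lambda2-\sigma B^2\big)\|\zeta\|^2\\
&\le-\sigma\|e\|^2-\big(\tfrac\Lambda2-2\sigma B^2\big)\|\zeta\|^2 .
\end{aligned}
$$
Finally, $2\sigma B^2\le\Lambda/4$ and $\Lambda/4\ge\sigma$. ∎

### C. Compatibility for General Obstacles

**Definition IV.3** *(Blocking Point):* A point $y\in\mathcal F\setminus\{q\}$ blocks $q$ if
$$
y-q\in\operatorname{cone}\{\nabla h_{i,j}(y):(i,j)\in\mathcal I_0(y)\}.
$$
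We let $\theta(q)$ be the distance from $q$ to the set of its blocking points, with $\theta(q)=\infty$ if there are none.

For example, a spherical obstacle blocks $q$ only at its farthest point from $q$. Thus $\theta(q)$ can be large even when $q$ almost touches an obstacle.

**Theorem IV.4** *(Characterization of Compatibility):*

(i) If some $y\in\mathcal B(q,R)$ blocks $q\in\mathcal F$, then (4) is infeasible at $(y,0)\in\Theta(q,R)$ for all $\alpha,\sigma>0$.

(ii) On $\mathcal F^\circ$, the function $\theta$ is lower semicontinuous, and the distance is attained when finite.

(iii) If $Q\subset\mathcal F^\circ$ is compact and $\theta>R$ on $Q$, then the pairs $(q,R)$, $q\in Q$, have a common descent constant.

In particular, for $q\in\mathcal F^\circ$ and $R\le D$, some gains make (4) feasible on $\Theta(q,R)$ if and only if $R<\theta(q)$.

*Proof.* (i) At $(y,0)$, the barrier constraints require $\nabla h_{i,j}^T\nu\ge0$ for $(i,j)\in\mathcal I_0(y)$. Hence $\dot V_q=2e^T\nu\ge0$, which violates the CLF constraint.

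(ii) Let $q_m\to q\in\mathcal F^\circ$ and $y_m\to y$, where $y_m$ blocks $q_m$. Pass to a subsequence on which $\mathcal I_0(y_m)$ is a fixed set $J$. It is nonempty, and $J\subset\mathcal I_0(y)$ by continuity. Write $y_m-q_m=\sum_J\beta^m_{i,j}\nabla h_{i,j}(y_m)$ with $\beta^m_{i,j}\ge0$. Multiplying by $n(y_m)$ gives $\delta\sum_J\beta^m_{i,j}\le D$, so the multipliers have a convergent subsequence. Also $y\ne q$, because $y\notin\mathcal F^\circ$. Thus $y$ blocks $q$. Both claims follow from compactness of $\mathcal F$.

(iii) By (ii), there is $R'>R$ with $\theta>R'$ on $Q$. Consider the compact set of pairs $(q,y)\in Q\times\mathcal F$ with $\|e\|\le R'$. We show that (8) can be met with a single constant near each pair.

Near a pair with $y=q$, all $h_j$ are bounded away from zero, and $v=-e$ works.

If $y\ne q$, then $y$ does not block $q$. Farkas' lemma gives $v_0$ with $e^Tv_0<0$ and $\nabla h_{i,j}^Tv_0\ge0$ on $\mathcal I_0(y)$. After adding a small multiple of $n(y)$ and then scaling down, we have
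$$
e^Tv_0<0,\qquad h_j(y)+\nabla h_{i,j}(y)^Tv_0>0\quad\forall(i,j)\in\mathcal I(y).
$$
These inequalities persist for nearby pairs, since $\mathcal I$ can only shrink locally. On a small neighborhood, $v=\|e\|^2v_0/|e^Tv_0|$ therefore satisfies (8) with a single constant.

Take a finite subcover, and enlarge $C$ until $(1+1/C)R\le R'$.

The final assertion follows from (i)–(iii) and Lemma IV.2. ∎

### D. Compatibility under Positive Reach

We next obtain an explicit descent constant, valid also for waypoints on the boundary.

**Proposition IV.5** *(Explicit Descent Constant):* Let Assumption 3 hold, and put $C_\delta=72KD/\delta$ and $\bar\rho=3\rho/2$. For all $y,q\in\mathcal F$ with $\|e\|\le\rho$, there is $v$ with
$$
e^Tv=-\|e\|^2,\qquad \|v\|\le\frac{\|e\|}{\sqrt{1-\|e\|^2/\bar\rho^2}},\qquad \nabla h_j(y)^Tv\ge-C_\delta h_j(y)\quad\forall j. \tag{10}
$$
In particular, $C_\delta$ is a descent constant for $(q,3\rho/4)$, for every $q\in\mathcal F$.

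*Proof.* We may assume $e\ne0$. Let $s=\delta/(12KD)$ and $\xi=(1-s)y+sq$. Let $y'$ be a nearest point of $\mathcal F$ to $\xi$, and set $\beta=\|\xi-y'\|\le s\|e\|$. Applying (1) to $y$ and $q$, with weights $1-s$ and $s$, gives
$$
\beta^2\le\frac{\beta}{2\rho}\big(\beta^2+s(1-s)\|e\|^2\big)\le\frac{\beta s\|e\|^2}{2\rho}.
$$
Hence $\beta\le s\|e\|^2/(2\rho)$.

Set $t=2Ks^2\|e\|^2/\delta$, so that $t\le s\|e\|^2/(6\rho)\le1$. Since $\|y'-y\|\le2s\|e\|$ and $\nabla h_j$ is $K$-Lipschitz,
$$
0\le h_j(y')\le h_j(y)+\nabla h_j(y)^T(y'-y)+t\delta .
$$
By (3), the vector $v_0=(y'-y+t\,n(y))/s$ then satisfies
$$
\nabla h_j(y)^Tv_0\ge-\frac{1+t}{s}h_j(y)\ge-\frac2sh_j(y).
$$
Moreover, $\|v_0+e\|\le(\beta+t)/s\le\kappa\|e\|$, where $\kappa=\|e\|/\bar\rho\le2/3$. Thus $-e^Tv_0\ge\|e\|^2/3$, and the sine of the angle between $v_0$ and $-e$ is at most $\kappa$.

The vector $v=\|e\|^2v_0/(-e^Tv_0)$ is $v_0$ times a factor in $(0,3]$, and so it satisfies (10). The last claim follows from $\|v\|\le2\|e\|$ and $C_\delta\ge72$. ∎

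## V. Analysis of `C-CLF-CBF-RRT`

We now prove the main result. The chain of balls in its proof is that of [2]. The difference is that our balls need not be collision-free.

**Theorem V.1** *(Quantitative Probabilistic Completeness):* Let Assumptions 1 and 2 hold, and use the CLFs (6). Let $\gamma\subset\mathcal F$ be a curve of length $L>0$ from $y_{\rm init}$ to $y_{\rm goal}$. Let $0<\ell\le\min\{\eta/3,\delta_{\rm goal}\}$, $N=\lceil L/\ell\rceil$ and $p>0$. Suppose that one of the following holds:

(i) $\mu\{q\in\mathcal F^\circ\cap\mathcal B(y,\ell):\theta(q)>3\ell\}>p$ for all $y\in\gamma$;

(ii) Assumption 3 holds, $\ell\le\rho/4$, and $\mu(\mathcal F\cap\mathcal B(y,\ell))\ge p$ for all $y\in\gamma$.

Then there is $\tau^*$ such that, for all $\tau\ge\tau^*$ and all $k$,
$$
\mathbb P(T>k)\le2^N\exp(-pk/2),\qquad \mathbb E[T]\le N/p . \tag{11}
$$
In case (ii) with $\Lambda=\Lambda^*$, one can take
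$$
\tau^*=22+9\log_2K+4\log_2(D/\delta). \tag{12}
$$

*Proof.* Let $\gamma_0=y_{\rm init},\dots,\gamma_N=y_{\rm goal}$ divide $\gamma$ into arcs of equal length. We first find sets $Q_m\subset\mathcal F\cap\mathcal B(\gamma_m,\ell)$, $m\in[N]$, with $\mu(Q_m)\ge p$, and one descent constant $C$ for all $(q,3\ell)$ with $q\in\bigcup_mQ_m$.

In case (i), the sets in the hypothesis are Borel by Theorem IV.4(ii). Inner regularity gives compact subsets $Q_m$ of measure at least $p$, and Theorem IV.4(iii) gives $C$. In case (ii), take $Q_m=\mathcal F\cap\mathcal B(\gamma_m,\ell)$ and $C=C_\delta$.

Let $\tau\ge\log_2(8C^2K^2\Lambda)$. By Lemma IV.2, `COMPATIBILITY`$(q',q)$ is true for every $q\in\bigcup_mQ_m$ and every $q'\in\mathcal F$ with $\|q'-q\|\le3\ell$. Formula (12) follows from $8C_\delta^2K^2\Lambda^*\le2^{22}K^9(D/\delta)^4$.

Suppose that the tree has a vertex in $\mathcal B(\gamma_{m-1},\ell)$ and that $y_{\rm rand}\in Q_m$. Whichever vertex is nearest, we have $\|y_{\rm near}-y_{\rm rand}\|\le3\ell\le\eta$. Hence $y_{\rm new}=y_{\rm rand}$, and this point is added.

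Let $T_0=0$, and let $T_m$ be the first iteration after $T_{m-1}$ whose sample lies in $Q_m$. By induction, the tree has a vertex in $\mathcal B(\gamma_m,\ell)$ at time $T_m$, so $T\le T_N$. The increments $T_m-T_{m-1}$ are independent geometric variables with parameters at least $p$. Thus $\mathbb E[T]\le N/p$. If $X$ is binomial with parameters $k$ and $p$, then
$$
\mathbb P(T_N>k)\le\mathbb P(X<N)\le2^N\,\mathbb E[2^{-X}]=2^N(1-p/2)^k,
$$
which proves (11). ∎

The first consequence requires neither smoothness nor reach.

**Corollary V.2** *(Completeness for Every Steering Parameter):* Let $\mu$ be uniform on $\mathcal R$, and let $y_{\rm init}$ and $y_{\rm goal}$ lie in the same connected component of $\mathcal F^\circ$. For every $\eta>0$, there are $N$, $p>0$ and $\tau^*$ such that (11) holds for $\tau\ge\tau^*$.

*Proof.* Since $\mathcal F^\circ$ is open, the two points are joined by a polygonal curve $\gamma$ with $\gamma+\mathcal B(0,4\ell)\subset\mathcal F^\circ$ for small $\ell$. Blocking points lie outside $\mathcal F^\circ$. Hence $\theta>3\ell$ within distance $\ell$ of $\gamma$, and case (i) applies. ∎

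We say that the samples are *retracted* if $y_{\rm rand}=\pi(\xi)$, where $\xi$ is uniform on $\mathcal R$ and $\pi:\mathcal R\to\mathcal F$ is measurable with
$$
\|\pi(\xi)-\xi\|\le\operatorname{dist}(\xi,\mathcal F)+\ell/3 .
$$
We call them *projected* if $\pi(\xi)$ is a nearest point. Only the sampling measure changes, and [1] leaves that measure free.

In cases (b) and (c) below, $\mathcal R$ is a polytope with one affine barrier per facet. The remaining obstacles have pairwise disjoint closures in its interior. Boxes are described by the maximum of their affine face functions, and ellipsoids by quadratics.

**Corollary V.3** *(Clearance-Independent Bounds):* Let a curve of length $L>0$ in $\mathcal F$ join $y_{\rm init}$ to $y_{\rm goal}$. Let $0<a\le b\le D$ and $\ell=\min\{\ell_0,\eta/3,\delta_{\rm goal}\}$. The conclusions of Theorem V.1 hold in each of the following cases.

(a) Assumption 3 holds and the samples are retracted. Here $\ell_0=\rho/4$ and $p=(\ell/(4D))^d$.

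(b) $r=1$, the obstacles are boxes with sides at least $a$, and the samples are retracted into $\mathcal F^\circ$. Here $\ell_0=a/3$ and $p=(\ell/(4D))^d$.

(c) $d\ge2$, the obstacles are ellipsoids with semi-axes in $[a,b]$, and $\mu$ is uniform. Here $\ell_0=a^2/(4b)$, and $p>0$ depends only on $\mathcal R,a,b,\ell$.

In (a) and (c), formula (12) applies when $\Lambda=\Lambda^*$.

*Proof.* For $y\in\mathcal R$ and $t\le D$, the set $\mathcal R\cap\mathcal B(y,t)$ contains $y+(t/D)(\mathcal R-y)$. Hence
$$
\mathbb P(\|\xi-y\|\le t)\ge(t/D)^d . \tag{13}
$$
If $y\in\mathcal F$ and $\|\xi-y\|\le\ell/3$, then $\|\pi(\xi)-y\|\le\ell$. Retracted samples therefore fall in $\mathcal B(y,\ell)$ with probability at least $(\ell/(3D))^d$. This proves (a).

For (b), it remains to show that $\theta>a$ on $\mathcal F^\circ$. Let $y$ block $q\in\mathcal F^\circ$. If $y\in\partial\mathcal R$, then $e=\sum\beta_j\nabla h_j$, with $\beta_j\ge0$ and $h_j$ affine and zero at $y$. This gives the contradiction $\|e\|^2=-\sum\beta_jh_j(q)\le0$. So $y$ lies on a box, and $q=y-\sum\beta_in_i$, where $\beta_i\ge0$ and the $n_i$ are the orthonormal outward normals of the faces through $y$. Since $q$ is outside the closed box, some $\beta_i$ exceeds $a$. Thus $\|e\|>a$.

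For (c), a ball of radius $a^2/b$ rolls freely inside each ellipsoid, and $\mathcal R$ is convex. Hence Assumption 3 holds with $\rho=a^2/b$. It remains to bound $\operatorname{vol}(\mathcal F\cap\mathcal B(y,\ell))$ from below.

Allow the ellipsoids to touch each other and $\partial\mathcal R$. Their number is bounded by a volume comparison. The pairs consisting of an arrangement and a point $y\in\mathcal F$ then form a compact set, on which this volume is continuous. It suffices to show that it never vanishes.

If it did, the closed ellipsoids would cover the interior of $\mathcal R\cap\mathcal B(y,\ell)$. Any two of them share at most one point, and removing finitely many points leaves this interior connected. So one closed ellipsoid would contain $\mathcal R\cap\mathcal B(y,\ell)$. As $y$ is not interior to that ellipsoid, $y\in\partial\mathcal R$. The ellipsoid would then contain a piece of a facet of $\mathcal R$, contradicting strict convexity. ∎

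**Remark V.4** *(What Narrow Passages Cost):* In Corollary V.3(a), the margin $\delta$ does not appear in (11). It appears in the weight $\Lambda^*=O(\delta^{-2})$ and in the certified rate $\sigma$, which is of order $\delta^4$. The robot may thus move slowly, and we do not claim that these exponents are optimal.

If $\rho$ is known, `COMPATIBILITY` can be replaced by the test $\|q'-q\|\le3\rho/4$. Every edge remains certified, (11) still holds, and the test involves no optimization. •

**Remark V.5** *(Role of the Nearest Neighbor):* The argument in [1] takes the previous waypoint to be the nearest neighbor of the next sample. For arbitrary samplers and CLFs, this can fail.

Consider a planar single integrator, a unit disc centered at $(10,2.5)$, the root $0$, the goal $\mathcal B(q,1)$ with $q=(10,0)$, and $\eta=12$. Sample $q$ and $q'=(10,5)$ with probability $1/2$ each. Take $V_q=(y_1-10)^2+100y_2^2$, and a quadratic $V_{q'}$ whose sublevel set through $0$ is thin enough to miss the disc.

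The path $(0,q)$ meets the hypotheses of [1, Proposition VI.4] with $\mathcal N_2=\{q\}$. However, if $q'$ is drawn first, it remains the nearest neighbor of $q$. The sublevel set of $V_q$ through $q'$ contains $(10,3.5)$, where the CLF and CBF constraints conflict. The planner therefore fails forever with probability at least $1/2$. The identity $V_q(q',0)=\|q'-q\|^2$ for the CLFs (6) removes this mismatch. •

## VI. Lower Bounds

In this section, $\dot y=u$, $d\ge2$ is fixed, and $\mathcal R=[-2,2]^d$. For fixed $L$, $\eta$ and $\delta_{\rm goal}$, Corollary V.3(a) gives $\mathbb E[T]=O(\rho^{-(d+1)})$. We first show that this order cannot be improved for this planner.

**Proposition VI.1** *(Sharp Dependence on the Reach):* Let $\eta=D$, $y_{\rm init}=0$, $y_{\rm goal}=\mathbf e_1$ and $\delta_{\rm goal}=1/2$. For each $0<\rho\le1/20$, there is an environment satisfying Assumptions 2 and 3, with $L=1$, in which projected sampling gives
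$$
\mathbb P(T\le k)\le16\rho(5\rho)^dk\qquad\text{for all }\tau,k .
$$

*Proof.* Let $S=[0,\mathbf e_1]$, and let $E$ be the solid ellipsoid with major axis $S$ and all other semi-axes equal to $\rho$. In the cube $[-3/2,3/2]^d$, choose a maximal set of centers at distance at least $4\rho$ from each other and from $S$. Let $\mathcal F$ be the union of $E$ and the closed balls of radius $\rho$ about these centers. Every point of the cube is within $4\rho$ of $\mathcal F$.

The pieces are convex and at least $2\rho$ apart, so (1) holds. If the quadratics $g_m$ define the pieces through $g_m\le0$, then $h=-\prod_mg_m$ defines $\mathcal F$ and has nonzero gradient on its boundary. Thus both assumptions hold.

If a piece does not contain $q$, its nearest point to $q$ blocks $q$. By Theorem IV.4(i), no edge joins two pieces, so the tree stays in $E$. For $q\in E$, the point $(q_1,4\rho,0,\dots,0)$ is within $5\rho$ of $q$ and, by maximality, within $4\rho$ of a center. Hence $\theta(q)\le8\rho$, and every edge is shorter than $8\rho$.

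If $\pi(\xi)=q\in E$, then $\|\xi-q\|\le4\rho$. Otherwise, a point of $[q,\xi]$ slightly farther than $4\rho$ from $q$ would lie in the cube and have $q$ as a nearest point of $\mathcal F$.

Let $X_k$ be the largest first coordinate of a vertex after $k$ iterations. It increases by at most $8\rho$ per iteration, and only when the sample lies in $E\cap\{X_k<y_1<X_k+8\rho\}$. This set lies in a ball of radius $5\rho$. So $\xi$ must lie in a ball of radius $9\rho$, which has probability at most $(5\rho)^d$. Thus $\mathbb E[X_k]\le8\rho(5\rho)^dk$. Reaching the goal requires $X_k\ge1/2$, and Markov's inequality concludes the proof. ∎

The next result shows that clearance independence cannot be obtained from the sampler alone.

**Proposition VI.2** *(Separation from Straight-Line Planners):* Let $\mathcal F_\epsilon$ be the closed $\epsilon$-neighborhood of the unit circle in the $(y_1,y_2)$-plane. Let $y_{\rm init}=\mathbf e_1$, $y_{\rm goal}=-\mathbf e_1$, $\delta_{\rm goal}=1/2$ and $\eta=1$. As $\epsilon\to0$:

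(i) with a quartic barrier, projected samples and $O(\log(1/\epsilon))$ gain updates, `C-CLF-CBF-RRT` has $\mathbb E[T]=O(1)$;

(ii) every collision-free polygonal path to the goal has $\Omega(\epsilon^{-1/2})$ edges;

(iii) `GEOM-RRT` with uniform samples has $\mathbb E[T]=\Omega(\epsilon^{-d})$.

*Proof.* (i) The circle has reach $1$, so $\mathcal F_\epsilon$ has reach $1-\epsilon\ge1/2$. Use
$$
h=4(y_1^2+y_2^2)-(\|y\|^2+1-\epsilon^2)^2=(\epsilon^2-t^2)\chi,
$$
where $t$ is the distance to the circle and $\chi=2\sqrt{y_1^2+y_2^2}+\|y\|^2+1-\epsilon^2$. The constant $K$ is uniform in $\epsilon$. Let $n(y)$ be the vector from $y$ to the nearest point of the circle. On $\mathcal F_\epsilon$ we have $\chi=4+O(\epsilon)$ and $\nabla\chi=O(1)$, so for small $\epsilon$,
$$
h+\nabla h^Tn=(\epsilon^2+t^2)\chi+(\epsilon^2-t^2)\nabla\chi^Tn\ge\epsilon^2 .
$$
Corollary V.3(a) applies with $\delta=\epsilon^2$, $\rho=1/2$, and a half circle as the curve.

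(ii) A segment in $\mathcal F_\epsilon$ has endpoints of norm at most $1+\epsilon$ and a midpoint of norm at least $1-\epsilon$. By the parallelogram law, its length is at most $4\sqrt\epsilon$. The goal is at distance $3/2$ from the root.

(iii) Since $4\sqrt\epsilon<\eta$, every added vertex is the sample itself. The largest absolute polar angle of a vertex grows by $O(\sqrt\epsilon)$ per iteration. It grows only if the sample falls in a portion of the tube of volume $O(\epsilon^{d-1}\sqrt\epsilon)$. This angle must reach $\pi/2$, so Markov's inequality gives $\mathbb P(T\le k)=O(k\epsilon^d)$. ∎

## VII. Asymptotic Optimality of the Executed Trajectories

Here $\dot y=u$ and Assumption 3 holds. Run the planner with projected samples and with $\tau$ at least the value (12), without stopping at the goal.

In the spirit of the graph planners of [15], let $\mathcal G_k$ have as vertices $y_{\rm goal}$ and the vertices of the tree after $k$ iterations. Join any two at distance $t\le\rho/2$ by an edge of weight
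$$
\omega(t)=\bar\rho\arcsin(t/\bar\rho).
$$
Let $J_k$ be the least weight of a path from $y_{\rm init}$ to $y_{\rm goal}$. A path is *executed with tolerance* $\epsilon\in(0,\rho/2]$ by applying (4), with $\alpha=2$ and $\sigma=1/C_\delta$, until the robot is within $\epsilon$ of the current waypoint.

The weight is modeled on the arcsine bound for geodesics in [16]. Step 2 below parallels estimates for graph distances on manifolds [17].

**Theorem VII.1** *(Asymptotic Optimality):* In this setting, suppose that a shortest curve in $\mathcal F$ from $y_{\rm init}$ to $y_{\rm goal}$ has length $L^*\in(0,\infty)$.

(i) Every path of $\mathcal G_k$ can be executed. If it has $m$ edges and weight $J$, every execution stays in $\mathcal F$, ends in finite time, and has length at most $J+2m\epsilon$.

(ii) Almost surely, for all sufficiently large $k$,
$$
L^*\le J_k\le L^*\Big(1+\frac{56D}{\rho}\Big(\frac{6\ln k}{k}\Big)^{1/d}\Big).
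$$

*Proof.* **Step 1: One edge.** Let $y,q\in\mathcal F$ with $0<\|e\|\le\rho$, and take $v$ from (10). The input $\sigma v/2$ is feasible for (4), and $\sigma v+t\,n(y)$ is strictly feasible for small $t>0$. A strongly convex quadratic program with continuous data has a continuous minimizer near any point of strict feasibility. Closed-loop solutions therefore exist by Peano's theorem.

Along any solution, $\dot h_j\ge-2h_j$ and $\frac d{dt}\|e\|\le-\sigma\|e\|/2$. It thus stays in $\mathcal F\cap\mathcal B(q,\rho)$ and converges to $q$. By minimality of the input and (10),
$$
\|\dot y\|\le\frac{\sigma\|v\|}{2}\le\frac{\sigma\|e\|}{2}\,\omega'(\|e\|)\le-\frac d{dt}\omega(\|e\|).
$$
Its length is at most $\omega(\|e(0)\|)$. Since $\omega'\le2$ on $[0,\rho]$, this proves (i). It also shows that the geodesic distance in $\mathcal F$ satisfies
$$
d_{\mathcal F}(y,q)\le\omega(\|y-q\|)\quad\text{if }\|y-q\|\le\rho . \tag{14}
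$$
In particular, $J_k\ge L^*$.

**Step 2: Approximating a shortest curve.** Let $\gamma$ be a shortest curve, parameterized by arc length. Suppose that each of its points is within $\Delta$ of a vertex, where $\Delta\le\rho/16$ and $\sqrt{\rho\Delta}\le L^*$. Set $m=\lceil L^*/\sqrt{\rho\Delta}\rceil$ and $s=L^*/m$, so that $\rho\Delta/4\le s^2\le\rho\Delta$.

Let $a_i=\gamma(is)-\gamma((i-1)s)$. Then $\|a_i\|\le s$. Since subarcs of $\gamma$ are shortest, (14) gives $\|a_i+a_{i+1}\|\ge\bar\rho\sin(2s/\bar\rho)$. The parallelogram law and $\sin^2t\ge t^2-t^4/3$ yield
$$
\|a_{i+1}-a_i\|\le2s^2/\rho .
$$
Choose vertices $q_i=\gamma(is)+o_i$ with $\|o_i\|\le\Delta$ and $o_0=o_m=0$. Summation by parts gives
$$
\sum_{i=1}^m\|q_i-q_{i-1}\|^2\le ms^2+2\sum_{i=1}^{m-1}o_i^T(a_i-a_{i+1})+4m\Delta^2\le ms^2\Big(1+\frac{20\Delta}{\rho}\Big).
$$
By Cauchy–Schwarz, $\sum_i\|q_i-q_{i-1}\|\le L^*(1+10\Delta/\rho)$.

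Each step has length $t\le s+2\Delta\le2\sqrt{\rho\Delta}\le\rho/2$. It is therefore an edge or has zero length, and
$$
\omega(t)\le t\,\omega'(t)\le t(1+t^2/\bar\rho^2)\le t(1+2\Delta/\rho).
$$
Hence $J_k\le L^*(1+14\Delta/\rho)$.

**Step 3: Density of the vertices.** Take $\ell,N,p$ from Corollary V.3(a). By the proof of Theorem V.1, after $\lfloor k/2\rfloor$ iterations the tree meets every $\mathcal B(\gamma_i,\ell)$, except with probability $2^N\exp(-p\lfloor k/2\rfloor/2)$. From then on, every sample within $\ell$ of $\gamma$ is within $3\ell$ of the tree and is added.

Let $\Delta=4D(6\ln k/k)^{1/d}$, with $k$ so large that $\Delta\le\ell$ and the conditions of Step 2 on $\Delta$ hold. Choose $\lceil L^*/\Delta\rceil=O(k)$ points of $\gamma$ whose balls of radius $\Delta/2$ cover $\gamma$. By (13), a projected sample hits a given ball with probability at least $(\Delta/(4D))^d=6\ln k/k$. The remaining samples therefore miss some ball with probability $O(k\cdot k^{-3})$.

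Both failure probabilities are summable in $k$. The Borel–Cantelli lemma and Step 2 prove (ii). ∎

## VIII. Conclusions

For minimum-phase systems with uniform relative degree and the CLFs (6), we have shown that compatibility depends only on the blocking points of a waypoint in $\mathcal F^\circ$. This gives completeness of `C-CLF-CBF-RRT` for every steering parameter. With smooth barriers and retracted samples, the reach of the free space replaces the clearance in the failure bound, and the resulting order is sharp. For single integrators, the same estimates give asymptotically shortest executed trajectories. Our results do not cover input bounds or non-minimum-phase dynamics. For polytopes with acute corners, we obtain completeness but no clearance-independent rate.

## References

[1] P. Mestres, C. Nieto-Granda, and J. Cortés, "Safe and dynamically-feasible motion planning using control Lyapunov and barrier functions," arXiv:2410.08364.

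[2] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin, "Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation," *IEEE Robot. Autom. Lett.*, vol. 4, 2019.

[3] M. Tsao, K. Solovey, and M. Pavone, "Sample complexity of probabilistic roadmaps via ε-nets," arXiv:1909.06363.

[4] L. Zhang and D. Manocha, "An efficient retraction-based RRT planner," in *IEEE Int. Conf. Robot. Autom.*, 2008.

[5] O. Arslan, V. Pacelli, and D. E. Koditschek, "Sensory steering for sampling-based motion planning," in *IEEE/RSJ Int. Conf. Intell. Robots Syst.*, 2017.

[6] M. Amani, H. Mojtahedi, R. Akhavian, N. Atanasov, and K. M. B. Lee, "FLASH-CBF-RRT: Fast Lipschitz-adaptive safe horizon CBF steering for certified motion planning," arXiv:2610.24149.

[7] P. Englert, I. M. Rayas Fernández, R. K. Ramachandran, and G. S. Sukhatme, "Sampling-based motion planning on sequenced manifolds," arXiv:2006.02027.

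[8] D. Livnat, M. M. Bilevich, M. Kleinbort, and D. Halperin, "Manifold-guided motion planning for tight assemblies," arXiv:2607.17898.

[9] H. Dai, C. Jiang, H. Zhang, and A. Clark, "Verification and synthesis of compatible control Lyapunov and control barrier functions," arXiv:2406.18914.

[10] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[11] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," in *IEEE Conf. Decision and Control*, 2022.

[12] C. K. Verginis, D. V. Dimarogonas, and L. E. Kavraki, "KDF: Kinodynamic motion planning via geometric sampling-based algorithms and funnel control," arXiv:2104.11917.

[13] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

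[14] W. Xiao and C. Belta, "Control barrier functions for systems with high relative degree," in *IEEE Conf. Decision and Control*, 2019.

[15] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robot. Res.*, vol. 30, 2011.

[16] J.-D. Boissonnat, A. Lieutier, and M. Wintraecken, "The reach, metric distortion, geodesic convexity and the variation of tangent spaces," *J. Appl. Comput. Topol.*, vol. 3, 2019.

[17] E. Arias-Castro, A. Javanmard, and B. Pelletier, "Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning," *J. Mach. Learn. Res.*, vol. 21, 2020.
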